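\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{parskip}
\usepackage{xspace}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[thm]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}_{\lambda}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\potnet}{\textsf{POTNet}\xspace}
\newcommand{\mpw}{\textsf{MPW}\xspace}

\title{Convergence Rates for the Penalized Optimal Transport Network via Spherical Averaging}
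\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic data are useful only when their distribution is close to that of the real data. For the Penalized Optimal Transport Network (\potnet), Lu, Zhong and Wong established such a guarantee in the form of joint and marginal convergence rates in the $1$-Wasserstein distance. Their proof quotes the convergence rate of the empirical measure, which in dimension two contains the Ajtai--Koml\'os--Tusn\'ady upper bound for arbitrary distributions. The simplest proof of that rate known to us uses Fourier series and the heat kernel on a torus.

We give a self-contained proof of the \potnet rates in under a page. It consists of the fundamental theorem of calculus along rays, the variance of a sample mean, and the integral of $t^{1-d}$. It covers all dimensions at once and replaces the original constant $C(M)\sqrt d$ by $7M$, where $M$ is the radius of the support. We also give short proofs of the accompanying generalization bound and of both mode collapse theorems, each at full strength.
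\end{abstract}

\section{Introduction}

A generative model is fitted to a finite sample, but it is judged by its distance from the population behind that sample. For Wasserstein losses this gap closes slowly when the dimension is large. \citet{LZW} responded by adding to the joint Wasserstein distance a penalty on each coordinate marginal. They call the resulting loss the marginally-penalized Wasserstein (\mpw) distance, and the model trained with it \potnet.

Their analysis has four theorems. We regard their Theorem 4.2 as the main one, since it is the general guarantee for the fitted distribution. It says that, up to the training error, this distribution converges at rate $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/d}$ according as $d=1$, $d=2$ or $d\ge3$, and that each of its marginals converges at rate $n^{-1/2}$. The other three theorems concern the generalization error, the weights of modes, and the tails.

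The published proof of the main theorem is short because it quotes the same rates for the empirical measure from \citet[Chapter 2]{CNR}. All of the difficulty lies in that quotation. The usual dyadic and covering arguments \citep{Dudley,FG} give only $\log n/\sqrt n$ when $d=2$. The sharp planar rate is due to \citet{AKT} for the uniform distribution and to \citet{Tal} in general. \citet{BL} found a much simpler proof, valid in every dimension, by Fourier analysis.

In this paper we prove the main theorem without quoting any empirical rate, and our contributions are as follows. First, we replace the Fourier argument by a direct computation in $\R^d$. The average of a test function over a small sphere is an integral of its gradient against an explicit kernel, and the three rates are read off from the $L^2$ norm of that kernel. Second, the computation yields explicit constants, and the factor $\sqrt d$ disappears with no extra effort. Third, we reprove the other three theorems. In particular, the mode weight theorem, which has the longest proof in \citet{LZW}, reduces to two applications of Markov's inequality on a single high-probability event.

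Section~\ref{sec:prelim} fixes the setting and lists the standard tools. Section~\ref{sec:method} presents the spherical averaging bound and its relation to earlier work. Section~\ref{sec:theory} states the guarantees for \potnet, with the theorem numbers of \citet{LZW}, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix; the whole proof of the main theorem is Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $|x|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $[d]=\{1,\dots,d\}$. The area of the unit sphere $S^{d-1}$ is $\omega_d$, so that $\vol(B_r)=r^d\omega_d/d$. For $d=1$ the sphere is $\{\pm1\}$ with counting measure. The $j$th coordinate marginal of a distribution $\mu$ is $\mu_j$. The data $X^{(1)},\dots,X^{(n)}$ are i.i.d.\ with law $P$ on $\R^d$, and $\hat P$ is their empirical measure.

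\paragraph{Wasserstein distance}
For distributions $\mu,\nu$ with finite first moments, $W_1(\mu,\nu)$ is the infimum of $\E|X-Y|$ over couplings $X\sim\mu$, $Y\sim\nu$. It is a metric, and Kantorovich--Rubinstein duality \citep[Remark 6.5]{Vil} states that
\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): f\text{ is $1$-Lipschitz}\Big\}.
\end{equation}

\paragraph{The \mpw distance and \potnet}
Given weights $\lambda=(\lambda_1,\dots,\lambda_d)\in[0,\infty)^d$, the \mpw distance is the metric
\[
\D(\mu,\nu):=W_1(\mu,\nu)+\sum_{j=1}^d\lambda_jW_1(\mu_j,\nu_j).
\]
Let $(P_\theta)_{\theta\in\Theta}$ be a family of distributions with finite first moments. In \potnet these are the output laws of a neural network, but that structure is never used. The fitted parameter is
\begin{equation}\label{eq:erm}
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\D(\hat P,P_\theta).
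\end{equation}
As in \citet{LZW}, minimizers are taken to exist and to be measurable.

\paragraph{Standard tools}
Besides \eqref{eq:KR}, the main theorem uses only the fact that a $1$-Lipschitz function is differentiable almost everywhere, with $|\nabla f|\le1$ (Rademacher's theorem). For the other theorems we use the same two concentration inequalities as \citet{LZW}.

\emph{Bounded differences} \citep{McD}. If a function $H$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $H\le\E H+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

\emph{The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality} \citep{Mas}. For $n$ i.i.d.\ real variables and $s>0$, with probability at least $1-2e^{-2ns^2}$, the empirical frequency of every half-line, open or closed, is within $s$ of its probability.

\section{Spherical Averaging}\label{sec:method}

The obstacle in bounding $W_1(\hat P,P)$ is the supremum in \eqref{eq:KR}. To remove it, we replace $f(x)$ by the average of $f$ over the sphere of radius $h$ about $x$, at a cost of at most $h$. Integrating outward along rays expresses this average through $\nabla f$ and the following kernel. The bound $|\nabla f|\le1$ then eliminates $f$ and leaves a sample mean.

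\begin{defn}[Truncated Newtonian Field]
For $0<h<3$ and $z\in\R^d$, let
\begin{equation}\label{eq:K}
K_h(z):=\frac{z}{\omega_d|z|^d}\quad\text{if }h\le|z|\le3,\qquad K_h(z):=0\quad\text{otherwise}.
\end{equation}
\end{defn}

\begin{prop}\label{prop:main}
Let $P$ be supported in $B_1\subset\R^d$. Then for all $n\ge1$ and $0<h<3$,
\begin{equation}\label{eq:master}
\E W_1(\hat P,P)\le2h+\Big(\frac{2^d}{dn}\int_h^3t^{1-d}\,dt\Big)^{1/2}.
\end{equation}
\end{prop}

As $h\to0$, the integral stays bounded for $d=1$, grows logarithmically for $d=2$, and grows like a power for $d\ge3$. This accounts for the three rates.

\paragraph{Related works}
The closest earlier proof is that of \citet{BL}, and we keep its outline: smooth, apply the Cauchy--Schwarz inequality, and compute a variance. To carry out this outline they transfer the problem to a torus, expand the test function in a Fourier series, apply Parseval's identity, bound the cost of periodic heat kernel smoothing, and estimate a sum over $\mathbb Z^d$. A further analysis of that sum gives the dependence on $d$. Here these steps are replaced by one integration along a ray and the integral in \eqref{eq:master}.

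The ingredients of our argument have a history as well. The ray formula is the classical representation of a function by its gradient \citep[Chapter V]{Stein}, stopped at radius $h$. Controlling a matching by the field that its points generate is the idea behind \citet{CLPS}, \citet{AST} and \citet{HPZ}, and Green kernel computations for uniform samples appear in \citet{GH}. Cutting off the test function, and then bounding $W_1$ by the $L^2$ norm of the Coulomb field, is the method of \citet[Theorem 1.1 and Lemma 2.1]{CHM}. What we add is the observation that spherical averaging makes the kernel explicit and bounded, so that an arbitrary $P$ can be treated in a few lines.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Generalization Bound and Convergence Rates}

Let $\F$ consist of the functions $\phi(x)=f(x)+\sum_j\lambda_jf_j(x_j)$, where $f:\R^d\to\R$ and $f_j:\R\to\R$ are $1$-Lipschitz and vanish at the origin. With i.i.d.\ uniform signs $\tau_1,\dots,\tau_n$, its empirical Rademacher complexity is
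\[
\hat R_n:=\E_\tau\sup_{\phi\in\F}\frac1n\sum_{i=1}^n\tau_i\phi(X^{(i)}).
\]
Our normalization at the origin is equivalent to the centering by $\phi(0)$ in \citet{LZW}.

\begin{thm}\label{thm:gen}
Let $P$ be supported in $B_M$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\[
\D(P,P_\theta)\le\D(\hat P,P_\theta)+2\hat R_n+3M(1+|\lambda|)\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{thm}

\begin{rmk}
The original statement has probability $1-2\delta$. Our proof is the standard Rademacher argument \citep{BM}, with one concentration step in place of two, and we claim no new idea for it.
\end{rmk}

We now state the main theorem. Set
\[
r_{n,d}:=\begin{cases}n^{-1/2}&\text{if }d=1,\\(\log n/n)^{1/2}&\text{if }d=2,\\n^{-1/d}&\text{if }d\ge3.\end{cases}
\]

\begin{thm}[Main Theorem]\label{thm:main}
Let $P$ be supported in $B_M$, let $\hat\theta$ satisfy \eqref{eq:erm}, and let $T:=\inf_{\theta\in\Theta}\D(\hat P,P_\theta)$ be the training error. If $d=2$, assume $n\ge2$. Then
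\begin{equation}\label{eq:joint}
\E W_1(P,P_{\hat\theta})\le\E T+7M\,r_{n,d},
\end{equation}
and for every $j\in[d]$ with $\lambda_j>0$,
\begin{equation}\label{eq:marg}
\E W_1(P_j,P_{\hat\theta,j})\le\lambda_j^{-1}\E T+\sqrt6\,M\,n^{-1/2}.
\end{equation}
\end{thm}

\begin{rmk}
\citet{LZW} have $C\sqrt d$ in place of $7M$ and $C$ in place of $\sqrt6M$, with $C$ depending only on $M$. Their statement therefore follows with $C=7M$. The case $d=2$, $n=1$ has to be excluded from their statement too, because $r_{1,2}=0$.
\end{rmk}

\begin{rmk}
Constants for the empirical measure that stay bounded as $d\to\infty$ were already known from multiscale arguments \citep{Lei,Fou}. For $d\ge3$ and a ball of diameter one, our proof gives the constant $2+1/\sqrt{d(d-2)}$. This is below $2.15$ for $d\ge8$, while the corresponding constants in \citet[Table 3]{Fou} all exceed $4$.
\end{rmk}

\subsection{Type I and II Mode Collapse}

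For mode collapse, \citet{LZW} work with the constrained problem
\begin{equation}\label{eq:con}
\min_{\theta\in\Theta}W_1(\hat P,P_\theta)\quad\text{subject to}\quad W_1(\hat P_j,P_{\theta,j})\le\epsilon_j\ \text{ for all }j\in[d].
\end{equation}
In this subsection $Q$ is the distribution selected by \eqref{eq:con}, $\hat{\mathcal R}:=W_1(\hat P,Q)$, and $\epsilon:=\max_j\epsilon_j$. The support of $P$ may be unbounded.

\paragraph{Mode weights (type I)}
Let $P$ have density $w_1\rho(x-m_1)+w_2\rho(x-m_2)$, where $\rho$ is a probability density, $w_1,w_2\ge0$, $w_1+w_2=1$, and $m_1=-m_2=(\Delta,\dots,\Delta)$ with $\Delta>0$. Suppose that each marginal density $\rho_j$ satisfies
\[
\sup_x\rho_j(x)\le M_0,\qquad\int_{|x|>r}\rho_j(x)\,dx\le\psi(r)\quad\text{for all }r\ge0.
\]
The weight that $Q$ gives to mode $k$ is measured by $\hat w_{k,r}:=Q(m_k+[-r,r]^d)$.

\begin{thm}\label{thm:mode}
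Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $k\in[2]$ and $r\in(0,\Delta)$,
\[
|\hat w_{k,r}-w_k|\le2d\psi(r)+3d\sqrt{M_0\epsilon}+3d\sqrt{\frac{\log(4d/\delta)}{2n}}+\frac{\hat{\mathcal R}}{2(\Delta-r)}.
\]
\end{thm}

\begin{cor}\label{cor:gauss}
If $\rho$ is the $\mathcal N(0,\sigma^2I_d)$ density, then Theorem~\ref{thm:mode} holds with the first two terms replaced by $4d\exp(-r^2/(2\sigma^2))+3d\sqrt{\epsilon/\sigma}$.
\end{cor}

\begin{rmk}
The original bounds have $8$ and $5$ in place of the two constants $3$, and $\log(16d/\delta)$ in place of $\log(4d/\delta)$. The original proof also uses two events that depend on $r$. Ours uses one event for all $r$, which gives the stated uniformity.
\end{rmk}

\paragraph{Tails (type II)}
We return to a general $P$.

\begin{thm}\label{thm:tail}
Let $c_0,C_0,\alpha,r_0>0$, and suppose that $P(\{|x|\ge r\})\ge c_0\exp(-C_0r^\alpha)$ for all $r\ge r_0$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $r\ge r_0$,
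\[
Q(\{|x|\ge r\})\ge\frac{c_0}{d}\exp\big(-C_0(2\sqrt d\,r)^\alpha\big)-\sqrt{\frac{\log(2d/\delta)}{2n}}-\frac{\epsilon}{r}.
\]
\end{thm}

\begin{rmk}
For $r\ge1$ this implies the original bound, whose error terms are $\sqrt{2\log(4d/\delta)/n}$ and $2\epsilon$.
\end{rmk}

\section{Concluding Remarks}\label{sec:disc}

The convergence rates of \potnet, including the critical planar case, follow from one calculus identity and one variance computation. The mode collapse guarantees follow from Markov's inequality and the DKW inequality.

The proof of Proposition~\ref{prop:main} uses independence only to compute the variance of a sample mean. It therefore holds unchanged for pairwise independent observations, as the proof of \citet{BL} does. Our bound is governed by the ambient dimension, and it would be interesting to find an equally direct argument that adapts to data lying near a low-dimensional set.

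\newpage
\begin{appendices}

\section{Proofs of the Results from Sections \ref{sec:method} and \ref{sec:theory}}

\subsection{Proofs of Proposition \ref{prop:main} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:main}]
In \eqref{eq:KR} we may assume that $f(0)=0$, so that $|f|\le1$ on $B_1$. We may also assume that $f$ vanishes for $|x|\ge2$: clipping $f(x)$ at the levels $\pm(2-|x|)_+$ keeps it $1$-Lipschitz and does not change it on $B_1$.

Fix $x\in B_1$. For every unit vector $u$ we have $f(x+3u)=0$. Hence, for almost every $u$,
\[
f(x+hu)=-\int_h^3\nabla f(x+tu)\cdot u\,dt.
\]
Average over $u$ and substitute $y=x+tu$, $dy=t^{d-1}\,dt\,du$. This gives
\[
\frac1{\omega_d}\int_{S^{d-1}}f(x+hu)\,du=\int_{B_2}\nabla f(y)\cdot K_h(x-y)\,dy.
\]
The left side is within $h$ of $f(x)$. Integrating against $\hat P-P$ and using $|\nabla f|\le1$, we obtain
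\[
\int f\,d(\hat P-P)\le2h+\int_{B_2}|V(y)|\,dy,\qquad V(y):=\int K_h(x-y)\,d(\hat P-P)(x).
\]
The right side does not depend on $f$, so it bounds $W_1(\hat P,P)$.

For each $y$, the vector $V(y)$ is a centered sample mean, so $\E|V(y)|^2\le n^{-1}\E|K_h(X^{(1)}-y)|^2$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\Big(\E\int_{B_2}|V(y)|\,dy\Big)^2\le\frac{\vol(B_2)}{n}\int_{\R^d}|K_h(z)|^2\,dz=\frac{2^d\omega_d}{dn}\cdot\frac1{\omega_d}\int_h^3t^{1-d}\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling we may assume $M=1$. In \eqref{eq:master}, let $h\to0$ if $d=1$, and take $h=2n^{-1/d}$ otherwise. For $d\ge3$ the integral is at most $h^{2-d}/(d-2)$, and $2^d/n=h^d$. Thus
\[
\E W_1(\hat P,P)\le\begin{cases}
\sqrt6\,n^{-1/2}&\text{if }d=1,\\
\big(4+\sqrt{\log(9n/4)}\big)\,n^{-1/2}&\text{if }d=2,\\
\big(4+2/\sqrt{d(d-2)}\big)\,n^{-1/d}&\text{if }d\ge3.
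\end{cases}
\]
Each bound is at most $7r_{n,d}$; for $d=2$ and $n\ge2$, use $4\le5\sqrt{\log n}$ and $9n/4\le n^4$. Since $\D(\hat P,P_{\hat\theta})=T$, the triangle inequality gives
\[
W_1(P,P_{\hat\theta})\le T+W_1(\hat P,P),\qquad W_1(P_j,P_{\hat\theta,j})\le\lambda_j^{-1}T+W_1(\hat P_j,P_j).
\]
Taking expectations proves \eqref{eq:joint}. Applying the case $d=1$ to $P_j$ proves \eqref{eq:marg}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
Applying \eqref{eq:KR} to each summand of $\D$ gives $\D(P,\hat P)=\sup_{\phi\in\F}\int\phi\,d(P-\hat P)$. Let $Y^{(1)},\dots,Y^{(n)}$ be an independent copy of the sample. By Jensen's inequality, and because each pair $(X^{(i)},Y^{(i)})$ is exchangeable,
\[
\E\D(P,\hat P)\le\E\sup_{\phi\in\F}\frac1n\sum_{i=1}^n\tau_i\big(\phi(Y^{(i)})-\phi(X^{(i)})\big)\le2\E\hat R_n.
\]
So $H:=\D(P,\hat P)-2\hat R_n$ has $\E H\le0$. Each $\phi\in\F$ is $(1+|\lambda|)$-Lipschitz. Changing one observation therefore changes each of $\D(P,\hat P)$ and $\hat R_n$ by at most $2M(1+|\lambda|)/n$, and changes $H$ by at most $6M(1+|\lambda|)/n$. By the bounded differences inequality, $H\le3M(1+|\lambda|)\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Finally, $\D(P,P_\theta)\le\D(\hat P,P_\theta)+\D(P,\hat P)$ for every $\theta$.
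\end{proof}

\subsection{Proofs of Theorems \ref{thm:mode} and \ref{thm:tail} and Corollary \ref{cor:gauss}}

For a Borel set $A$ and $\gamma>0$, let $A^\gamma:=\{x:\operatorname{dist}(x,A)<\gamma\}$. Under any coupling $X\sim\mu$, $Y\sim\nu$, the event $X\in A$ forces $Y\in A^\gamma$ or $|X-Y|\ge\gamma$. Markov's inequality then yields
\begin{equation}\label{eq:markov}
\mu(A)\le\nu(A^\gamma)+W_1(\mu,\nu)/\gamma.
\end{equation}
This is the usual comparison of the Prokhorov and Wasserstein metrics \citep{GS}.

\begin{proof}[Proof of Theorem \ref{thm:mode}]
We may generate each observation as $m_Z+\xi$, where $Z=k$ with probability $w_k$ and $\xi$ is independent of $Z$ with density $\rho$. Put $s:=\sqrt{\log(4d/\delta)/(2n)}$. Apply the DKW inequality to the $d+1$ real variables $Z,|\xi_1|,\dots,|\xi_d|$. With probability at least $1-2(d+1)e^{-2ns^2}\ge1-\delta$, all their half-line frequencies are accurate to within $s$. We work on this event.

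Fix $r\in(0,\Delta)$, and let $C_k:=m_k+[-r,r]^d$ and $I:=\{t\in\R:\big||t|-\Delta\big|\le r\}$. An observation with $Z=k$ lies in $C_k$ unless some $|\xi_j|>r$. Hence
\begin{equation}\label{eq:a}
w_k\le\hat P(C_k)+s+d(\psi(r)+s).
\end{equation}
A point of $I^d\setminus C_k$ has a coordinate near the other mode, so its distance from $C_k$ is at least $2(\Delta-r)$. Applying \eqref{eq:markov} with $A=C_k$ and $\gamma=2(\Delta-r)$ gives
\begin{equation}\label{eq:b}
\hat P(C_k)\le\hat w_{k,r}+\sum_{j=1}^dQ_j(I^c)+\frac{\hat{\mathcal R}}{2(\Delta-r)}.
\end{equation}
Now let $\gamma>0$ be arbitrary. The $j$th coordinate of an observation lies in $(I^c)^\gamma$ only if $|\xi_j|>r-\gamma$, which has probability at most $\psi(r)+2M_0\gamma$. Applying \eqref{eq:markov} with $A=I^c$, $\mu=Q_j$ and $\nu=\hat P_j$ gives
\begin{equation}\label{eq:c}
Q_j(I^c)\le\psi(r)+s+\inf_{\gamma>0}\big(2M_0\gamma+\epsilon/\gamma\big)\le\psi(r)+s+3\sqrt{M_0\epsilon}.
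\end{equation}
Combining \eqref{eq:a}--\eqref{eq:c} and using $2d+1\le3d$ proves the claimed bound for $w_k-\hat w_{k,r}$, for both values of $k$. Since $C_1$ and $C_2$ are disjoint and $w_1+w_2=1$, we have $\hat w_{k,r}-w_k\le w_{3-k}-\hat w_{3-k,r}$. This gives the bound in the other direction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Take $M_0=1/\sigma$ and $\psi(r)=2\exp(-r^2/(2\sigma^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Put $s:=\sqrt{\log(2d/\delta)/(2n)}$. Apply the DKW inequality to the absolute values of the $d$ coordinates, and work on the resulting event, which has probability at least $1-\delta$. Let $r\ge r_0$ and $A:=\{t\in\R:|t|\ge2r\}$. A point with $|x|\ge2\sqrt d\,r$ has a coordinate in $A$, so some $j$ satisfies $P_j(A)\ge(c_0/d)\exp(-C_0(2\sqrt d\,r)^\alpha)$. Since $A^r=\{t:|t|>r\}$, inequality \eqref{eq:markov} gives
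\[
Q(\{|x|\ge r\})\ge Q_j(A^r)\ge\hat P_j(A)-\epsilon/r\ge P_j(A)-s-\epsilon/r.\qedhere
\]
\end{proof}

\end{appendices}
\end{document}
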